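\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cI}{\mathcal I}
\newcommand{\bM}{\mathbb M}
\newcommand{\oW}{\overline W}
\numberwithin{equation}{section}
\begin{document}

\title{Asymptotic Theory of Bayes Factor in Stochastic Differential Equations with Exponentially Many Shared Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study joint selection of the drift function and of time-dependent covariates in a system of $n$ stochastic differential equations observed on a fixed time interval. A fixed number of covariates are active. They lie among $p$ independent and identically distributed candidate processes, each shared by all the individuals. When $p$ is large, irrelevant paths can imitate the relevant ones, and the Kullback--Leibler rate no longer describes the outcome of the selection.

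For Gaussian covariates whose weighted covariance eigenvalues follow a power law of order $j^{-1/\gamma}$, the critical regime is $\log p\sim rn^\gamma$. There we find the exact limit of the normalized log Bayes factor of the best model that replaces given active covariates by a given number of irrelevant ones. Apart from boundary cases, this determines all pairs $(r,\kappa)$ for which prior odds $p^{-\kappa}$ per covariate select the true model among models of bounded size.

The same formula, with $\gamma=1/2$, is an upper bound for non-Gaussian It\^o covariates with bounded coefficients and regular volatility, when the priors have bounded support. In both classes we obtain an explicit random threshold for $r$. Below it a posterior that does not use the covariate law concentrates on the true model, and above it no method finds that model. Finally, we show that the upper bound fails for clipped Brownian covariates.
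\end{abstract}

\section{Introduction}

Systems of stochastic differential equations ($SDE$'s) describe many individuals evolving in continuous time; see Delattre et al.\ (2013). Maitra and Bhattacharya (2015a) let time-dependent covariates enter such a system through a multiplicative factor of the drift, and proposed choosing the covariates and the drift by Bayes factors. For a fixed competitor and $n\to\infty$ individuals, their conclusion is that $n^{-1}$ times the log Bayes factor converges to minus a Kullback--Leibler divergence. Their sequel (2015b) lets the time domain grow as well.

The practical question behind that work is whether Bayes factors find the few relevant covariates among many. We consider the design of their simulation study, in which all individuals share the covariate paths, as happens with market indices or weather records:
\begin{equation}\label{eq:model}
dX_i(t)=\Big\{\xi_0+\sum_{l\in S}\xi_lZ_l(t)\Big\}b_\beta(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),\qquad t\in[0,T].
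\end{equation}
Here more individuals reduce the noise but bring no new covariate values. Every fixed model that omits an active covariate is rejected exponentially fast. Among many candidates, however, some will resemble the omitted path, and may also fit the noise. Pairwise limits cannot decide whether the true model wins.

Selection among many regressors has a large literature. Chen and Chen (2008), Scott and Berger (2010) and Castillo et al.\ (2015) study penalties or priors that correct for multiplicity. The consistency guarantees in this line of work depend on sparse eigenvalues of the design, and in our problem these tend to zero. Phillips (1998) explains how independent Brownian motions reproduce a given path. For unit root regressors, Mei and Shi (2022) bound the restricted eigenvalue and obtain rates for the lasso. Sharp limits of support recovery are known for designs with independent entries, through an analogy with multiple access channels (Jin et al., 2010; Scarlett and Cevher, 2017).

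Our main result is a formula for the Bayes factor itself. Let the candidates be independent Gaussian processes with spectral index $\gamma\in(0,1)$, so that smoothness $\nu$ corresponds to $\gamma=1/(2\nu+1)$, and let $\log p\sim rn^\gamma$. Let $B_n(A,s)$ be the largest Bayes factor against the truth among the models that omit the set $A$ of active covariates and include $s\ge1$ irrelevant ones. Under the assumptions of Section 3,
\begin{equation}\label{eq:intro}
n^{-\gamma}\log B_n(A,s)\longrightarrow \gamma sr\Big\{1-\Big(\frac{\cI_A}{sr}\Big)^{1/\gamma}\Big\}
\end{equation}
in probability, where $\cI_A$ is an explicit random measure of information. The first term is the gain from fitting noise, and the second is the loss from imperfect imitation. The formula gives the phase diagram of selection with prior odds $p^{-\kappa}$ per covariate. Exponents $\kappa<\gamma$ fail, exponents $\kappa>\gamma$ succeed up to an explicit value of $r$, and $\kappa=1$ succeeds as far as any method can.

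We then leave the Gaussian setting. For It\^o covariates with bounded coefficients and regular volatility, and priors with bounded support, we prove that (\ref{eq:intro}) remains an upper bound. It still yields the exact threshold of the problem. This class contains smooth non-linear functions $g(z_l(t))$ of diffusions. Smoothness matters: for clipped Brownian motion the exponent $1/2$ must be raised to at least $2/3$.

Several of our tools are borrowed. Exponential tilting around a random centre is familiar from random coding (Dembo and Kontoyiannis, 2002; see also Dereich and Lifshits, 2005). The second moment argument is a form of the covering lemma of El Gamal and van der Meulen (1981). Section 5 adapts the information spectrum method of Verd\'u and Han (1994). For Brownian covariates our threshold is what the multiple access analogy predicts when combined with the formula of Duncan (1970), and we claim no novelty for that special case. Our contributions are the general formula (\ref{eq:intro}) with an unknown drift, the phase diagram, and the results for non-Gaussian covariates.

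Section 2 formalizes the problem, and Section 3 gives the assumptions and four lemmas. Section 4 derives the limit and the phase diagram. Section 5 treats arbitrary covariate laws, and Section 6 specializes it to our two classes. Section 7 deals with clipped covariates, and Section 8 concludes. The lemmas are proved in the supplement, whose sections carry the prefix ``S-''.

\section{Formalization of the model selection problem}

\subsection{The models to be compared}

We observe $X_1,\dots,X_n$ and $Z_1,\dots,Z_p$ on $[0,T]$. The function $\sigma$ and basis functions $b_1,\dots,b_d$ are known. A model is a pair $(S,R)$ with $S\subseteq\{1,\dots,p\}$ and $\emptyset\ne R\subseteq\{1,\dots,d\}$. It postulates (\ref{eq:model}) with $b_\beta=\sum_{j\in R}\beta_jb_j$. We fix the scale by $|\beta|=1$ and write $\psi=\xi_0+\sum_{l\in S}\xi_lZ_l$.

The true model is $(S_0,R_0)$, where $S_0=\{1,\dots,k\}$ and $k\ge1$. The true parameters $(\xi^0,\beta^0)$ do not depend on $n$. The coefficients $\xi^0_1,\dots,\xi^0_k$ are non-zero, and $\beta^0$ has support $R_0$. The true factor is denoted by $\phi$, and $\phi_A=\sum_{l\in A}\xi^0_lZ_l$ for $A\subseteq S_0$.

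\subsection{Form of the Bayes factor}

Given the covariates, the density of the paths with respect to the law with null drift is
\begin{equation}\label{eq:lik}
\mathcal L(\psi,\beta)=\exp\sum_{i=1}^n\Big\{\int_0^T\frac{\psi\, b_\beta(X_i)}{\sigma^2(X_i)}dX_i-\frac12\int_0^T\frac{\psi^2b_\beta^2(X_i)}{\sigma^2(X_i)}dt\Big\}.
\end{equation}
Put $h=(b_1,\dots,b_d)^\top/\sigma$, $G_n(t)=n^{-1}\sum_i(hh^\top)(X_i(t))$ and $J_n=\beta^{0\top}G_n\beta^0$. With $F=\sqrt n(\psi\beta-\phi\beta^0)$, the log likelihood ratio against the truth is
\[
\ell(\xi,\beta)=\bM(F)-\tfrac12\|F\|_n^2,\quad 
\bM(F)=\frac1{\sqrt n}\sum_i\int_0^TF^\top h(X_i)\,dW_i,\quad \|F\|_n^2=\int_0^TF^\top G_nF\,dt .
\]
For a prior $\pi_{S,R}$ let $I_n(S,R)=\int e^{\ell}d\pi_{S,R}$. We study
\[
B_n(A,s)=\max\Big\{\frac{I_n((S_0\setminus A)\cup D,R)}{I_n(S_0,R_0)}:\ D\cap S_0=\emptyset,\ |D|=s,\ R\text{ arbitrary}\Big\}.
\]

Probabilities refer to the joint law of the covariates and the paths. A statement holds \emph{asymptotically on} events $E_n$ if the probability that $E_n$ occurs and the statement fails tends to zero.

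\section{Requisite assumptions and results}

\begin{itemize}
\item[(H1)] The functions $b_j$ and $\sigma$ are Lipschitz, $\inf\sigma>0$, and the $b_j$ are linearly independent. The $W_i$ are independent Wiener processes. The initial values are bounded, $iid$ (possibly constant) and independent of the $W_i$, and $P\{b_{\beta^0}(X_1(0))\neq0\}>0$.
\item[(H2)] $Z_1,Z_2,\dots$ are $iid$ continuous processes, independent of the $W_i$ and the initial values. Almost surely $1,Z_1,\dots,Z_k$ are linearly independent.
\item[(H3)] Under $\pi_{S,R}$, $\beta$ is uniform on the unit sphere of $\mathbb R^R$. Independently, the intercept and the coefficients are $iid$ with a bounded density $\varpi$, which is bounded away from zero near $\xi_0^0,\dots,\xi^0_k$.
\item[(H4)] $\log p/n^\gamma\to r\in(0,\infty)$, and one of the following holds.
\begin{itemize}
\item[(G)] $Z_1$ is centred Gaussian. There are $\gamma\in(0,1)$ and $c_Z>0$ such that, for every positive step function $w$, its covariance eigenvalues in $L^2(w\,dt)$ satisfy
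\begin{equation}\label{eq:weyl}
\#\{j:\lambda_j>1/x\}\sim c_Z\,x^\gamma\int_0^Tw^\gamma dt,\qquad x\to\infty .
\end{equation}
The density $\varpi$ is positive and continuous, and $\int e^{c|x|}\varpi(x)dx<\infty$ for some $c>0$.
\item[(D)] $\gamma=1/2$, $Z_l(0)$ is non-random, and $dZ_l=\mu_l\,dt+v_l\,d\widetilde W_l$. Here $\widetilde W_l$ is a Wiener process for a filtration $(\mathcal G^l_t)$, and $\mu_l,v_l$ are progressively measurable and bounded by a constant. These systems are $iid$ and independent of the $W_i$ and $X_i(0)$. The volatility $v_l$ is continuous, $\int_0^Tv_l^2dt>0$ almost surely, and
\[
E\big[(v_l(t+u)-v_l(t))^2\mid\mathcal G^l_t\big]\le\varrho(u)
\]
for a non-random $\varrho$ with $\varrho(0+)=0$. The density $\varpi$ vanishes outside some interval $[-K,K]$.
\end{itemize}
\end{itemize}

Condition (\ref{eq:weyl}) holds for Brownian motion with $\gamma=1/2$ and $c_Z=1/\pi$. It holds with $\gamma=1/(2\nu+1)$ for Mat\'ern processes of smoothness $\nu$ and for fractional Brownian motion of Hurst index $\nu$ (Widom, 1963; Nazarov and Nikitin, 2005). Condition (D) covers $Z_l=g(z_l)$, where $z_l$ is a diffusion with a fixed start and bounded Lipschitz coefficients, $g\in C^2$ has bounded first and second derivatives, and $v_l(0)\ne0$.

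\begin{lemma}\label{lem:basic}
Assume (H1)--(H3). Almost surely $G_n$ converges uniformly to the continuous function $G(t)=E[(hh^\top)(X_1(t))\mid\phi]$. This matrix is positive definite for $t>0$, and $J=\beta^{0\top}G\beta^0$ is positive on $[0,T]$. Moreover,
\[
\log I_n(S_0,R_0)=-\tfrac12(k+|R_0|)\log n+O_p(1),
\]
and $I_n(S_0,R)/I_n(S_0,R_0)\to0$ in probability for $R\ne R_0$.
\end{lemma}

For a positive function $w$ and $A\subseteq S_0$ define
\begin{equation}\label{eq:info}
\cI_A(w)=\begin{cases}\displaystyle\frac{\pi c_Z}{2\sin\pi\gamma}\int_0^T\Big\{w(t)\sum_{l\in A}(\xi_l^0)^2\Big\}^\gamma dt&\text{under (G)},\\[3mm]
\displaystyle\frac12\int_0^T\Big\{w(t)\sum_{l\in A}(\xi^0_l)^2v_l^2(t)\Big\}^{1/2}dt&\text{under (D)},\end{cases}
\end{equation}
and put $\cI_A=\cI_A(J)$. This variable depends on the realized active covariates and is positive when $A\ne\emptyset$.

We write $N=n^\gamma$ and fix an arbitrary integer $\bar k>k$. Call $(S,\xi,\beta)$ \emph{admissible} if $|S|\le\bar k$, $\beta^\top\beta^0\ge0$, and the entries of $\xi$ lie in $[-n,n]$ under (G) or in $[-K,K]$ under (D). The sign restriction is harmless because $\ell(-\xi,-\beta)=\ell(\xi,\beta)$. For such a point let $f=\sqrt n(\psi-\phi)$.

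Define $d\oW=(nJ_n)^{-1/2}\sum_i\beta^{0\top}h(X_i)\,dW_i$, with $d\oW=dW_1$ where $J_n=0$. By L\'evy's theorem, $\oW$ is a Wiener process in the filtration that reveals all the covariate systems at time zero. Hence it is independent of them. Let $\mathcal N_m$ be the space of step functions on $m$ equal subintervals of $[0,T]$. For positive $w\in\mathcal N_m$ put
\[
\ell_w(f)=\int_0^Tf\sqrt w\,d\oW-\frac12\int_0^Tf^2w\,dt,\qquad \ell^*_w(f)=\sup_{g\in\mathcal N_m}\ell_w(f+g).
\]
The next lemma replaces the system of $SDE$'s by this white noise problem. The unknown drift is absorbed by $g$.

\begin{lemma}\label{lem:red}
Assume (H1)--(H4) and let $\epsilon,H>0$. There are $m$, a finite non-random set $\mathcal W$ of positive functions in $\mathcal N_m$, and a random $w\in\mathcal W$ with the following property. For large $n$, with probability at least $1-\epsilon$, we have $\sup|w/J-1|\le\epsilon$ and, at all admissible points:
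\begin{itemize}
\item[(a)] $\ell(\xi,\beta)\le\max\{\ell_w^*(f)+\epsilon N,\,-HN\}$;
\item[(b)] if $\ell_w(f)\ge-HN$, then $\ell(\xi,\beta^0)\ge\ell_w(f)-\epsilon N$;
\item[(c)] $\ell$, $\ell_w$ and $\ell_w^*$ are $n^C$-Lipschitz in $(\xi,\beta)$, for a constant $C$.
\end{itemize}
\end{lemma}

The central estimate is a bound on conditional exponential moments that is uniform in the coefficients. For $0<\tau<1/\gamma$ let
\[
\chi(\tau)=\tau^\gamma\Big(\frac{1-\gamma\tau}{1-\gamma}\Big)^{1-\gamma}.
\]

\begin{lemma}\label{lem:mom}
Assume (H1)--(H4). Fix $A\subseteq S_0$, $\tau\in(0,1/\gamma)$ and a non-random positive $w\in\mathcal N_m$. Let $\mathcal A$ be the $\sigma$-field generated by $\oW$ and the covariate systems indexed by $A$. Uniformly over admissible points with $S_0\setminus S=A$,
\[
\log E\big[e^{\tau\ell^*_w(f)}\mid\mathcal A\big]\le-N\chi(\tau)\,\cI_A(w)+o_p(N).
\]
\end{lemma}

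For $x>0$ and $y\ge0$ define
\begin{equation}\label{eq:psi}
\Psi(x,y)=\inf_{0<\tau<1/\gamma}\frac{x-\chi(\tau)y}{\tau}=\gamma x\big\{1-(y/x)^{1/\gamma}\big\}.
\end{equation}
To check the equality, substitute $1/\tau=\gamma+(1-\gamma)z$. The expression to be minimized becomes $\gamma x+(1-\gamma)xz-yz^{1-\gamma}$, which is smallest at $z^\gamma=y/x$.

\begin{lemma}\label{lem:cover}
Assume (H1)--(H4) with (G). Fix $A\subseteq S_0$, $s\ge1$, $\epsilon>0$ and a non-random positive step function $w$. There is a non-random $c$ such that, with probability tending to one, some set $D$ of $s$ irrelevant covariates satisfies
\[
\ell_w\Big(\sqrt n\Big\{\frac c{\sqrt s}\sum_{l\in D}Z_l-\phi_A\Big\}\Big)\ge N\{\Psi(sr,\cI_A(w))-\epsilon\}.
\]
\end{lemma}

\section{Convergence of Bayes factor with many covariates}

\subsection{The limit of the largest Bayes factor}

\begin{theorem}\label{thm:main}
Assume (H1)--(H4), and fix $A\subseteq S_0$ and $s\ge1$.
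\begin{itemize}
\item[(i)] Under (G) or (D), $\ n^{-\gamma}\log B_n(A,s)\le\Psi(sr,\cI_A)+o_p(1)$. If $A\ne\emptyset$, then also $n^{-\gamma}\log B_n(A,0)\to-\infty$ in probability.
\item[(ii)] Under (G), $\ n^{-\gamma}\log B_n(A,s)\to\Psi(sr,\cI_A)$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\bar k>k+s$. By Lemma \ref{lem:basic}, the denominator of $B_n$ changes its logarithm by $O_p(\log n)$.

(i) We allow $s=0$. Since $Ee^\ell=1$, the parameters with some $|\xi_l|>n$ contribute at most $Cp^se^{-cn}$ to the expected sum of all the numerators. They can therefore be ignored, and what remains of each numerator is at most $\exp(\sup\ell)$ over admissible points.

Apply Lemma \ref{lem:red}. By (c), we may restrict $\xi$ to a grid of polynomial size. There are then at most $n^Cp^s$ pairs $(S,\xi)$. Lemma \ref{lem:mom} and Markov's inequality given $\mathcal A$ show that, for each of the finitely many $w\in\mathcal W$,
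\[
\max\ell_w^*(f)\le N\{sr-\chi(\tau)\cI_A(w)\}/\tau+o_p(N).
\]
Part (a) transfers this bound to $\ell$. Letting $\epsilon\to0$ and $H\to\infty$ gives, for each $\tau$,
\[
N^{-1}\log B_n(A,s)\le\{sr-\chi(\tau)\cI_A\}/\tau+o_p(1).
\]
Minima over finite sets of rational $\tau$ approximate the infimum in probability. The infimum is (\ref{eq:psi}) if $s\ge1$, and it is $-\infty$ if $s=0$ and $\cI_A>0$.

(ii) Choose $H$ so large that $\Psi(sr,2\cI_A)>1-H$ with probability close to one. Apply Lemma \ref{lem:red}, and apply Lemma \ref{lem:cover} to each $w\in\mathcal W$. The function in Lemma \ref{lem:cover} is $f$ at the point that retains the true intercept and the true coefficients on $S_0\setminus A$, and has coefficient $c/\sqrt s$ on $D$. By (b), $\ell(\xi,\beta^0)\ge N\{\Psi(sr,\cI_A(w))-2\epsilon\}$ there. This point lies in a non-random compact set. By (c) and the positivity of $\varpi$, integration over a ball of radius $n^{-C}$ around it costs only a power of $n$. Now let $\epsilon\to0$.
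\end{proof}

\subsection{The phase diagram}

Give the models with $|S|\le\bar k$ prior probabilities proportional to $p^{-\kappa|S|}$, where $\kappa\ge0$. We say that \emph{selection is correct} if $(S_0,R_0)$ is the unique model of highest posterior probability. For $\kappa>\gamma$ define
\[
\rho_\kappa(j)=\max_{1\le s\le\bar k-k+j}\ s\Big[1-\frac\kappa\gamma\Big(1-\frac js\Big)\Big]_+^\gamma,\qquad r_\kappa=\min_{\emptyset\ne A\subseteq S_0}\frac{\cI_A}{\rho_\kappa(|A|)}.
\]

\begin{corollary}\label{cor:phase}
Assume (H1)--(H4).
\begin{itemize}
\item[(i)] Under (G) or (D), if $\kappa>\gamma$, selection is correct asymptotically on $\{r<r_\kappa\}$.
\item[(ii)] Under (G), if $\kappa>\gamma$, it is incorrect asymptotically on $\{r>r_\kappa\}$. If $\kappa<\gamma$, it is incorrect with probability tending to one.
\item[(iii)] For every $\kappa>\gamma$,
\begin{equation}\label{eq:cap}
r_\kappa\le r_1=\min_{\emptyset\ne A\subseteq S_0}\cI_A/|A| .
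\end{equation}
\end{itemize}
\end{corollary}

\begin{proof}
Lemma \ref{lem:basic} handles the competitors with $S=S_0$. The others fall into finitely many types $(A,s)$, and the largest posterior odds within a type are $p^{-\kappa(s-|A|)}B_n(A,s)$. Types with $s=0$ lose by Theorem \ref{thm:main}. For $s\ge1$ the same theorem reduces the question to the inequality
\[
\Psi(sr,\cI_A)<\kappa(s-|A|)r .
\]
For $A=\emptyset$ this reads $\gamma<\kappa$. For $A\neq\emptyset$ it holds for all permitted $s$ exactly when $\cI_A>r\rho_\kappa(|A|)$. Under (G), a strict reverse inequality produces a competitor that wins. This proves (i) and (ii).

Taking $s=j$ gives $\rho_\kappa(j)\ge j$. Bernoulli's inequality gives $[1-(1-j/s)/\gamma]_+^\gamma\le j/s$, so $\rho_1(j)=j$.
\end{proof}

\begin{remark}\rm
A miscalibrated prior has an exact price. Under (G), suppose that the $|\xi_l^0|$, $l\in S_0$, are equal, so that $\cI_A$ is proportional to $|A|^\gamma$. Over real $s$, the maximum defining $\rho_\kappa(j)$ is attained at $s/j=(1-\gamma)\kappa/(\kappa-\gamma)$. Consequently, as $k\to\infty$ and $\bar k/k\to\infty$ after $n$,
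\[
\frac{r_1}{r_\kappa}\longrightarrow\kappa\Big(\frac{1-\gamma}{\kappa-\gamma}\Big)^{1-\gamma}.
\]
This exceeds one unless $\kappa=1$. A weaker penalty replaces the true covariates by a larger set of false ones, and a stronger penalty replaces them by a smaller set. For $\gamma=1/2$ the required number of individuals is multiplied by $\kappa^2/(2\kappa-1)$.
\end{remark}

\section{General theory for an arbitrary law of the covariates}

In this section (H4) is not assumed, and the size of the models is unrestricted. For $\emptyset\ne A\subseteq S_0$, let $q_A$ be obtained by integrating $\mathcal L(\phi,\beta^0)$ over the law of $(Z_l)_{l\in A}$. It is the true density of the paths given the covariates outside $A$. Define
\[
\imath_{n,A}=\log\frac{\mathcal L(\phi,\beta^0)}{q_A},\qquad \mathcal C_n=\min_{\emptyset\ne A\subseteq S_0}\frac{\imath_{n,A}}{|A|}.
\]
These variables do not depend on $p$. If $S\cap A=\emptyset$, then $I_n(S,R)e^{\imath_{n,A}}$ is the ratio of a density that does not involve $(Z_l)_{l\in A}$ to $q_A$. Therefore
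\begin{equation}\label{eq:ratio}
E\big[I_n(S,R)\,e^{\imath_{n,A}}\big]\le1 .
\end{equation}

\begin{theorem}\label{thm:general}
Assume (H1)--(H3) and $p=p_n\ge2k$.
\begin{itemize}
\item[(i)] Give every model prior probability proportional to $\pi_n^{|S|}$, where $\pi_n=p^{-1}e^{-\log^2n}$. For each $\epsilon>0$, the posterior probability of $(S_0,R_0)$ exceeds $1-\epsilon$ asymptotically on $\{\mathcal C_n\ge\log p+2\log^2n\}$.
\item[(ii)] Suppose that the covariates are presented in uniformly random order. Then every selection rule misses the active set asymptotically on $\{\mathcal C_n\le\log p-\log^2n\}$. This holds even if the rule knows $k$, the true parameter values and the covariate law.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:basic}, $1/I_n(S_0,R_0)=O_p(n^C)$, and the other models with $S=S_0$ are negligible. For strict supersets of $S_0$,
\[
E\sum_{D\ne\emptyset,\,R}\pi_n^{|D|}I_n(S_0\cup D,R)\le2^d\{(1+\pi_n)^p-1\}=O(e^{-\log^2n}).
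\]
By (\ref{eq:ratio}) and $(1+\pi_n)^p\le e$, the total posterior odds of the models with $S_0\setminus S=A\ne\emptyset$ are at most $O_p(n^C)\,\pi_n^{-|A|}e^{-\imath_{n,A}}$. On the stated event this is $O_p(n^Ce^{-\log^2n})$.

(ii) Fix $A$, put $j=|A|$, and reveal the labels of the active covariates outside $A$. At least $(p/2)^j$ equally likely ordered tuples of labels remain for $A$. Let $\bar P$ be the law under which the roles of these $j$ covariates are played by unobserved independent copies. Under any tuple, the data have density $e^{\imath_{n,A}}$ with respect to $\bar P$, where $\imath_{n,A}$ is computed from that tuple. The output of a rule is correct for at most $j!$ tuples. Hence
\[
P\{\text{the rule is correct},\ \imath_{n,A}\le t\}\le j!\,e^t(p/2)^{-j}.
\]
Take $t=j(\log p-\log^2n)$ and sum over $A$.
\end{proof}

\section{Specialization to Gaussian and It\^o covariates}

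\begin{lemma}\label{lem:filter}
Under (H1)--(H4), $\ n^{-\gamma}\imath_{n,A}\le\cI_A+o_p(1)$ for every non-empty $A\subseteq S_0$.
\end{lemma}

\begin{theorem}\label{thm:threshold}
Assume (H1)--(H4), with (G) or (D), and let $r_1$ be given by (\ref{eq:info}) and (\ref{eq:cap}). Then $n^{-\gamma}\mathcal C_n\to r_1$ in probability. The posterior of Theorem \ref{thm:general}(i) concentrates on $(S_0,R_0)$ asymptotically on $\{r<r_1\}$. In the setting of Theorem \ref{thm:general}(ii), every rule fails asymptotically on $\{r>r_1\}$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:filter} gives $\mathcal C_n/N\le r_1+o_p(1)$. For the reverse bound, fix $r'>0$ and take $p=\lceil e^{r'N}\rceil$. The rule of Corollary \ref{cor:phase} with $\kappa=1$ is unaffected by the order of the covariates, and it is correct asymptotically on $\{r'<r_1\}$. Theorem \ref{thm:general}(ii) then forces $\mathcal C_n>r'N-\log^2n$ asymptotically on that event. As $r'$ is arbitrary, the convergence follows. The other two claims follow from Theorem \ref{thm:general}.
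\end{proof}

Thus, when $P(r_1=r)=0$, the best attainable probability of finding the active set converges to $P(r<r_1)$. For It\^o covariates the threshold is
\[
\log p\approx\sqrt n\ \min_{\emptyset\neq A\subseteq S_0}\frac1{2|A|}\int_0^T\Big\{J(t)\sum_{l\in A}(\xi^0_l)^2v_l^2(t)\Big\}^{1/2}dt .
\]

\section{Failure of the bound for clipped covariates}

Maitra and Bhattacharya (2015a) require covariates with values in a compact set. If this is arranged by taking $\tanh$ of a Brownian motion, then (D) applies. Every $\kappa>1/2$ then succeeds with limiting probability close to one when $r$ is small. Clipping behaves differently.

\begin{theorem}\label{thm:clip}
Assume (H1)--(H3) with $k=d=T=1$ and $b_1=\sigma=\beta^0=1$. Let $Z_l=\min\{\max(z_l,0),1\}$ for standard Brownian motions $z_l$, let $\varpi$ be uniform on $[-K,K]$, and let $\log p\sim r\sqrt n$. For every $\kappa<2/3$ and all sufficiently small $r>0$, we have $P\{B_n(\emptyset,1)>p^\kappa\}\to1$. In particular, selection with this $\kappa$ is incorrect with probability tending to one.
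\end{theorem}

\begin{proof}
A clipped path can wait at zero cheaply until the noise is unusually favourable. This is the rare stretch strategy for copolymers (Monthus, 2000; Bodineau and Giacomin, 2004).

Fix a small $\epsilon>0$ and then a large integer $M$. Put $q=\lfloor\log p/\{(\frac32+\epsilon)\log M\}\rfloor$ and $\Delta=1/(qM+1)$. Divide $[0,1]$ into an initial block and $q$ groups of $M$ blocks, all of length $\Delta$. Fix a continuous $\varphi\ge0$ on $[0,1]$ with $\varphi(0)=\varphi(1)=0$ and $\int\varphi^2=1$.

A \emph{pattern} picks one block from each group. Its template $g$ equals $\sqrt\Delta\,\varphi((t-t_j)/\Delta)$ on each picked block $[t_j,t_j+\Delta]$ and is zero elsewhere. A covariate \emph{follows} the pattern if it is within $\epsilon\sqrt\Delta$ of $g$ on the initial and the picked blocks, and is zero elsewhere.

Rescale the blocks to unit length and let $V=[-\epsilon/2,-\epsilon/4]$. From any point of $V$, Brownian motion stays within $\epsilon$ of $\varphi$ for unit time and ends in $V$ with probability at least $c_\epsilon>0$. The initial block is similar. By the reflection principle, from any point of $V$ it stays negative for a given integer time at most $2M$ and ends in $V$ with probability at least $c_\epsilon M^{-3/2}$. So a covariate follows a given pattern with probability at least $(c_\epsilon^2M^{-3/2})^{q+1}$. For large $M$, $p$ times this probability tends to infinity.

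In each group pick the block that maximizes the standard normal variable $\Delta^{-1/2}\int\varphi((t-t_j)/\Delta)\,d\oW$. This pattern is independent of the covariates. Hence, with probability tending to one, some irrelevant $Z_l$ follows it.

Let $\theta=\sqrt{2\log M}/(\sqrt n\Delta)$, $f_0=\sqrt n\,\theta g$ and $f=\sqrt n\,\theta Z_l$. The limit of $\theta$ is proportional to $r$, so it is less than $K$ for small $r$. Since $J_n=1$, the log likelihood ratio of $\psi=\phi+\theta Z_l$ is $\ell_1(f)$. We have
\[
\|f_0\|^2=2q\log M,\qquad \|f-f_0\|^2\le2\epsilon^2(q+1)\log M .
\]
For large $M$, the law of large numbers gives $\int f_0\,d\oW\ge(1-\epsilon)2q\log M$ with probability tending to one. There are at most $p^2$ pairs of a pattern and a covariate. Inequality (\ref{eq:expineq}) of the supplement, with $\eta=1/\epsilon$ and $x=3\log p$, therefore gives $|\int(f-f_0)\,d\oW|\le C\epsilon\log p$. Thus $\ell_1(f)\ge(\frac23-C\epsilon)\log p$, where $C$ is an absolute constant. Integration against the prior and division by $I_n(S_0,R_0)$ cost only powers of $n$, as in Theorem \ref{thm:main}(ii).
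\end{proof}

\section{Summary and conclusion}

With shared covariates, the number of candidates that can be screened is governed by the roughness of their paths. For the Gaussian class (G) we have found the limit of the largest Bayes factor and the phase diagram of the prior penalty. For the It\^o class (D) the same formula is an upper bound. In both classes, prior odds of about $1/p$ attain the exact threshold without knowledge of the covariate law, the coefficients or the drift parameter.

The number of active covariates is fixed throughout, and the candidates are independent. Under (D) we have not shown that $r_\kappa$ is sharp for $\kappa\ne1$. For clipped covariates we have only a lower bound on the minimal exponent. We have not addressed the cost of searching the model space.

\newpage
\setcounter{section}{0}
\renewcommand\thesection{S-\arabic{section}}
\begin{center}{\bf\Large Supplementary Material}\end{center}

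\section{Proofs of Lemmas \ref{lem:basic} and \ref{lem:red}}

\paragraph{Proof of Lemma \ref{lem:basic}.}
Given the covariates, the $X_i$ are $iid$ and $\sup_t|h(X_i(t))|^2$ has finite mean. The strong law in $C[0,T]$ gives $G_n\to G$. For $t>0$, the law of $X_1(t)$ is equivalent to that of the non-degenerate diffusion with null drift, so it has full support. Linear independence of the $b_j$ makes $G(t)$ positive definite. Also $J(0)>0$ by (H1).

When $S=S_0$, the function $F$ lies in the finite dimensional space $\mathrm{span}(1,Z_1,\dots,Z_k)\otimes\mathbb R^d$. On this space $\|\cdot\|_n$ converges to a norm, and $\bM$ has norm $O_p(1)$. Put $y=\sqrt n\,|\xi\beta^\top-\xi^0\beta^{0\top}|$. By (H2), with probability tending to one,
\[
-C_n(1+y^2)\le\ell\le C_n-y^2/C_n,\qquad C_n=O_p(1).
\]
If $\beta^\top\beta^0\ge0$, then
\begin{equation}\label{eq:dist}
\mathrm{dist}(\beta^0,\mathbb R\beta)^2\ge|\beta-\beta^0|^2/2 .
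\end{equation}
With the triangle inequality, this shows that $y$ is comparable to $\sqrt n(|\xi-\xi^0|+|\beta-\beta^0|)$. The other hemisphere is treated by changing signs. For $R\supseteq R_0$, integration over $k+|R|$ dimensions gives $\log I_n(S_0,R)=-\frac12(k+|R|)\log n+O_p(1)$. For the other $R$ we have $y\ge c\sqrt n$, and $I_n(S_0,R)$ is exponentially small.

\paragraph{Proof of Lemma \ref{lem:red}.}
For a continuous local martingale $\mathsf M$ starting at zero and $\eta,x>0$, the exponential supermartingale gives
\begin{equation}\label{eq:expineq}
P\big\{|\mathsf M_T|>\tfrac\eta2\langle \mathsf M\rangle_T+x/\eta\big\}\le2e^{-x}.
\end{equation}
With $x$ a suitable multiple of $N$, we may apply this simultaneously to $e^{O(N)}$ martingales.

The variable $\|Z_1\|_\infty$ has sub-Gaussian tails and $\log p=o(n)$. Hence $\max_l\|Z_l\|_\infty\le\sqrt n$ with probability tending to one. If $\Pi$ is the projection in $L^2(w\,dt)$ onto the orthogonal complement of $\mathcal N_m$, then
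\begin{equation}\label{eq:proj}
\ell_w^*(f)=\ell_w(\Pi f)+\tfrac12\mathsf X_m,
\end{equation}
where $\mathsf X_m$ is a chi-square variable with $m$ degrees of freedom that depends only on $\oW$. So $\ell$, $\ell_w$ and $\ell_w^*$ are polynomials in $(\xi,\beta)$ of degree at most four. By (\ref{eq:expineq}), all their coefficients are bounded by a power of $n$. This proves (c). It now suffices to prove (a) and (b) on a grid of $e^{O(N)}$ admissible points, with a slightly larger $H$. The estimates below are uniform over that grid.

Suppose that $\ell\ge-HN$. Inequality (\ref{eq:expineq}) with $\eta=1/2$ gives $\|F\|_n^2=O(N)$. Put $\zeta=\sqrt n(\beta-\beta^0)$, so that $F=f\beta+\phi\zeta$. By (\ref{eq:dist}),
\[
\|F\|_n^2\ge\tfrac12|\zeta|^2\int_0^T\phi^2\lambda_{\min}(G_n)\,dt ,
\]
and the integral has a positive limit. Thus $|\zeta|^2=O_p(N)$ and $\beta-\beta^0=o_p(1)$. Consequently $\beta^\top G_n\beta\to J$ uniformly in probability. Since $\|f\beta\|_n\le\|F\|_n+\|\phi\zeta\|_n$, we obtain $\int f^2dt=O_p(N)$.

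The martingale with terminal value $\bM(f(\beta-\beta^0))$ has bracket $o_p(N)$. By (\ref{eq:expineq}) with large $\eta$, this value is $o_p(N)$. Also $\bM(\phi\zeta)=O_p(|\zeta|)$. Therefore
\[
\ell=\int f\sqrt{J_n}\,d\oW-\frac12\int(f\beta^0+\phi\zeta)^\top G\,(f\beta^0+\phi\zeta)\,dt+o_p(N).
\]
By the Cauchy--Schwarz inequality for the form $G(t)$, the last integrand is at least $J(f+\zeta^\top q)^2$, where $q=\phi G\beta^0/J$ is continuous.

Given $\delta>0$, choose $m$ and a finite $\mathcal W$ such that, with probability at least $1-\epsilon/2$, some $w\in\mathcal W$ and $\bar q\in\mathcal N_m^d$ satisfy $\sup|w/J-1|\le\delta$ and $\sup|q-\bar q|\le\delta$. Put $g=\zeta^\top\bar q$. Apply (\ref{eq:expineq}) with $\eta=1/\delta$ for every member of $\mathcal W$. We get
\[
\Big|\int f(\sqrt{J_n}-\sqrt w)\,d\oW\Big|+\Big|\int J(f+\zeta^\top q)^2dt-\int w(f+g)^2dt\Big|\le\delta\,O_p(N),
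\]
where the bound implicit in $O_p$ does not depend on $\delta$. Finally, $|\int g\sqrt w\,d\oW|\le(\mathsf X_m\int g^2w\,dt)^{1/2}=o_p(N)$. Thus $\ell\le\ell_w(f+g)+\delta\,O_p(N)+o_p(N)$, and a small $\delta$ gives (a).

If $\ell_w(f)\ge-HN$, then (\ref{eq:expineq}) gives $\int f^2w\,dt=O(N)$. The same comparison with $\zeta=0$ gives (b).

\section{A Gaussian calculation}

Let $Z,Z'$ be independent centred Gaussian vectors in a Hilbert space, with a common covariance whose eigenvalues are $\lambda_j$. Assume that
\begin{equation}\label{eq:logdet}
L(x):=\tfrac12\sum_j\log(1+x\lambda_j)\sim C_0x^\gamma,\qquad x\to\infty .
\end{equation}
Since $L$ is concave, also $xL'(x)\sim\gamma C_0x^\gamma$. We have
\[
2L(x)=\int_0^\infty\frac{x\,\#\{j:\lambda_j>1/y\}}{y(x+y)}\,dy .
\]
So (\ref{eq:weyl}) implies (\ref{eq:logdet}) with $C_0=\pi c_Z(2\sin\pi\gamma)^{-1}\int w^\gamma$. In that case $\cI_A(w)=C_0a^{2\gamma}$, where $a^2=\sum_{l\in A}(\xi_l^0)^2$.

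Let $\mathsf W$ be an independent white noise on the space. For real $n>0$ put $f=\sqrt n(cZ'-aZ)$ and
\[
\Lambda_n(\tau,c,a)=\log E\big[\exp\tau\{\mathsf W(f)-\tfrac12\|f\|^2\}\mid Z,\mathsf W\big].
\]

\begin{lemma}\label{lem:gauss}
As $n\to\infty$ the following hold.
\begin{itemize}
\item[(i)] For fixed $\tau,c>0$ and $a\ge0$, with $u=\tau c^2$, we have $n^{-\gamma}\Lambda_n\to C_0u^\gamma\{\tau\gamma(1-a^2/u)-1\}$ in probability.
\item[(ii)] For $0<\tau<1/\gamma$ and $a_0<\infty$,
\[
\sup_{0\le a\le a_0}E\Big[\sup_{0\le c\le n^2}n^{-\gamma}\Lambda_n(\tau,c,a)+C_0\chi(\tau)a^{2\gamma}\Big]_+\to0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $y_j\sim N(0,a^2n\lambda_j)$ and $\varepsilon_j\sim N(0,1)$ be the coordinates of $\sqrt n\,aZ$ and $\mathsf W$ in the eigenbasis. Integrating one coordinate at a time gives
\[
\Lambda_n=-L(nu)+\tau Q(u),\qquad Q(u)=\frac12\sum_j\Big\{\varepsilon_j^2-\frac{(y_j+\varepsilon_j)^2}{1+nu\lambda_j}\Big\}.
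\]
The $j$-th bracket equals $(nu\lambda_j\varepsilon_j^2-2y_j\varepsilon_j-y_j^2)/(1+nu\lambda_j)$. Hence
\[
EQ(u)=(1-a^2/u)\,nuL'(nu),\qquad \mathrm{Var}\,Q(u)\le C(1+a^2/u)^2\,nuL'(nu).
\]
This proves (i).

For (ii), fix $\delta>0$ and put $u_{-1}=0$ and $u_i=\delta(1+\delta)^i$ for $i\ge0$. Only $O(\log n)$ of these points are needed. Both $L$ and $Q$ are increasing, so $\Lambda_n\le-L(nu_{i-1})+\tau Q(u_i)$ for $u\in[u_{i-1},u_i]$. The variance bound gives
\[
E[Q(u_i)-EQ(u_i)-\delta(nu_i)^\gamma]_+=O(1),
\]
uniformly in $i\ge0$ and $a\le a_0$. Thus, up to a common non-negative remainder of mean $o(1)$, for large $n$ and $u\in[u_{i-1},u_i]$,
\[
n^{-\gamma}\Lambda_n\le C_0\delta^\gamma-(1-\delta')C_0\big\{(1-\tau\gamma)u_i^\gamma+\tau\gamma a^2u_i^{\gamma-1}\big\}.
\]
Here $\delta'\to0$ as $\delta\to0$, because errors of order $\delta u_i^\gamma$ are absorbed by the term $(1-\tau\gamma)u_i^\gamma$. By the inequality of arithmetic and geometric means with weights $1-\gamma$ and $\gamma$, the expression in braces is at least $\chi(\tau)a^{2\gamma}$. Let $\delta\to0$.
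\end{proof}

\section{Proof of Lemma \ref{lem:mom}}

Up to an additive constant, which $\ell_w^*$ ignores, $f=\sqrt n(Y-\phi_A)$. Here $Y=\sum_{l\in S}\theta_lZ_l$ and $\theta_l=\xi_l-\xi_l^0$, with $\xi^0_l=0$ for $l>k$. The process $Y$ is independent of $\mathcal A$.

\paragraph{Case (G).}
Use (\ref{eq:proj}). The projection $\Pi$ changes the counting function in (\ref{eq:weyl}) by at most $m$, so it preserves (\ref{eq:logdet}). The process $Y$ has the law of $|\theta|Z_1$, and $|\theta|\le n^2$ for large $n$. Lemma \ref{lem:gauss}(ii) gives the result.

\paragraph{Case (D).}
We freeze the volatilities on short blocks, and allow the competitor its best volatility in every block.

\emph{Step 1: blocks.} Fix a large $M$. Refine the $m$ subintervals into equal blocks $[t_j,t_j+\Delta]$ with $M_n:=\sqrt n\Delta\in[M,2M]$. Let $w_j$ be the value of $w$ on block $j$. For $t\in[0,1]$ put
\[
x_j(t)=\sqrt{nw_j\Delta}\,\{Y(t_j+\Delta t)-Y(t_j)\},\qquad \omega_j(t)=\Delta^{-1/2}\{\oW(t_j+\Delta t)-\oW(t_j)\}.
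\]
Define $y_j$ like $x_j$, with $\phi_A$ in place of $Y$. Write $x^\circ=x-\int_0^1x$ and $\hat\omega(t)=\omega(t)-t\omega(1)$. Independence and integration by parts give $\int x_j^\circ d\omega_j=-\int\hat\omega_j\,dx_j$. Maximizing over a separate constant on every block, we find
\begin{equation}\label{eq:blocks}
\ell_w^*(f)\le\sum_j\Big\{\Phi(x_j,y_j,\omega_j)-\int y_j^\circ d\omega_j+\tfrac12\omega_j(1)^2\Big\},
\end{equation}
where $\Phi(x,y,\omega)=-\int\hat\omega\,dx-\frac12\|(x-y)^\circ\|^2$ and the norm is that of $L^2[0,1]$.

\emph{Step 2: freezing.} Obtain $\bar x_j$ and $\bar y_j$ from $x_j$ and $y_j$ by deleting the drifts $\mu_l$ and replacing each $v_l$ by $v_l(t_j)$. Given the past at $t_j$, they are Brownian motions multiplied by $M_nc_j$ and $M_na_j$, where
\[
c_j^2=w_j\sum_{l\in S}\theta_l^2v_l^2(t_j),\qquad a_j^2=w_j\sum_{l\in A}(\xi_l^0)^2v_l^2(t_j).
\]
Both $c_j$ and $a_j$ are bounded by a constant $a_0$ that does not depend on $M$. Let $E'$ integrate over a fresh Brownian motion $W'$, and put
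\[
\Xi_j=\sup_{0\le c\le a_0}E'\exp\tau\Phi(M_ncW',\bar y_j,\omega_j).
\]

Let $E_j$ denote expectation given $\mathcal A$ and the $\mathcal G_{t_j}^l$, $l\in S$. Constants may now depend on $M$. Put $P_j=-\tau\int\hat\omega_jdx_j$ and $\bar P_j=-\tau\int\hat\omega_jd\bar x_j$. Condition (D) provides a non-random $\delta_n\to0$ such that
\[
E_j\|x_j-\bar x_j\|^2\le\delta_n^2,\qquad E_j(P_j-\bar P_j)^2\le\delta_n^2\|\omega_j\|_\infty^2,\qquad E_j(e^{2P_j}+e^{2\bar P_j})\le e^{C(1+\|\omega_j\|_\infty^2)}.
\]
The map $z\mapsto e^{-\tau\|z\|^2/2}$ is Lipschitz and bounded by one. The Cauchy--Schwarz inequality therefore gives
\[
E_je^{\tau\Phi(x_j,y_j,\omega_j)}\le\Xi_j+(\delta_n+\|y_j-\bar y_j\|)\,e^{C(1+\|\omega_j\|^2_\infty)}.
\]
The left side is also at most $e^{C(1+\|\omega_j\|_\infty^2)}$, and the choice $c=0$ shows that $\Xi_j\ge e^{-\tau\|\bar y_j\|^2/2}$. Put $T_j=C(1+\|\omega_j\|_\infty^2+\|\bar y_j\|^2)$ with $C$ large. Then $|\log\Xi_j|\le T_j$ and
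\begin{equation}\label{eq:freeze}
\log E_je^{\tau\Phi(x_j,y_j,\omega_j)}\le\log\Xi_j+e_j,\qquad e_j=\min\{T_j,\ (\delta_n+\|y_j-\bar y_j\|)e^{T_j}\}.
\end{equation}
The $T_j$ are bounded in $L^2$ and $\max_jE\|y_j-\bar y_j\|\to0$. Hence $\max_jEe_j\to0$.

\emph{Step 3: summation.} The right side of (\ref{eq:freeze}) is $\mathcal A$-measurable and does not depend on $(S,\xi)$. By (\ref{eq:blocks}) and successive conditioning from the last block to the first,
\[
\log E[e^{\tau\ell_w^*(f)}\mid\mathcal A]\le\sum_jU_j+\sum_je_j,\qquad U_j=\log\Xi_j-\tau\int y_j^\circ d\omega_j+\frac\tau2\omega_j(1)^2 .
\]
There are $T\sqrt n/M_n$ blocks, so $\sum_je_j=o_p(\sqrt n)$. Consider the filtration of $\oW$ and the covariate systems in $A$. The $U_j$ are bounded in $L^2$, so $\sum_jU_j$ differs by $O_p(n^{1/4})$ from the sum of their conditional means given the past at $t_j$.

The process $(W')^\circ$ has eigenvalues $(\pi i)^{-2}$, $i\ge1$, so (\ref{eq:logdet}) holds for it with $\gamma=C_0=1/2$. Given the past, $\log\Xi_j-\tau\int\bar y_j^\circ d\omega_j$ has the law of $\sup_{c\le a_0}\Lambda_{M_n^2}(\tau,c,a_j)$. Both $\int y_j^\circ d\omega_j$ and $\int\bar y_j^\circ d\omega_j$ are conditionally centred. By Lemma \ref{lem:gauss}(ii), the conditional mean of $U_j$ is at most $M_n\{-\frac12\chi(\tau)a_j+\epsilon_M\}$, where $\epsilon_M\to0$ as $M\to\infty$. Finally,
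\[
\frac1{\sqrt n}\sum_j\frac{M_na_j}2=\frac12\sum_ja_j\Delta\longrightarrow\cI_A(w)
\]
by continuity of the $v_l$. Letting $M\to\infty$ completes the proof.

\section{Proof of Lemma \ref{lem:cover}}

Use the notation of Section S-2 in $L^2(w\,dt)$. Choose $x<sr$ so close to $sr$ that $\Psi(x,\cI_A(w))>\Psi(sr,\cI_A(w))-\epsilon$. Set
\[
u=(x/C_0)^{1/\gamma},\qquad c^2=\gamma u+(1-\gamma)a^2,\qquad \tau=u/c^2 .
\]
Condition on $\oW$ and the active covariates. All conditional statements below hold with probability tending to one. Let $\mathbb P$ be the law of an $s$-tuple of irrelevant covariates, let $\ell_w$ denote the quantity in the lemma, and let $\mathbb Q$ have density $\mathcal D=e^{\tau\ell_w-\Lambda_n}$ with respect to $\mathbb P$.

Keeping $c$ fixed, write $\lambda(\cdot)$ for the limit in Lemma \ref{lem:gauss}(i) as a function of the tilt. At our value of $\tau$,
\[
\tau\lambda'(\tau)-\lambda(\tau)=C_0u^\gamma\Big\{1-\gamma+\gamma\,\frac{\gamma u+(1-\gamma)a^2}{c^2}\Big\}=x,\qquad \lambda'(\tau)=\gamma x\Big(1-\frac{a^2}u\Big)=\Psi(x,\cI_A(w)).
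\]
The functions $\Lambda_n/N$ are convex in the tilt, so their derivatives converge too. Hence the Kullback--Leibler divergence $\mathcal K(\mathbb Q,\mathbb P)$ is $xN+o_p(N)$. Chernoff's inequality at neighbouring tilts shows that $\ell_w/N$ concentrates at $\lambda'(\tau)$ under $\mathbb Q$.

Different tuples can share covariates, so we also need the marginals of $\mathbb Q$. For $\emptyset\ne U\subseteq\{1,\dots,s\}$, let $\mathcal D_U$ be the marginal density of the sub-tuple indexed by $U$, and put $t=|U|/s$. Under $\mathbb Q$, the standardized coordinates of the full sum are independent $N(m_j,\varsigma_j)$ variables with $\varsigma_j\le1$. Those of the sum over $U$ are then independent $N(\sqrt t\,m_j,1-t+t\varsigma_j)$ variables, and $\mathcal D_U$ depends only on them. Concavity of the logarithm gives
\[
E_{\mathbb Q}\log\mathcal D_U=\frac12\sum_j\{tm_j^2+t(\varsigma_j-1)-\log(1-t+t\varsigma_j)\}\le t\,\mathcal K(\mathbb Q,\mathbb P).
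\]
For $\varsigma\le1$, the log likelihood ratio of $N(m,\varsigma)$ to $N(0,1)$ has variance $m^2\varsigma+\frac12(1-\varsigma)^2$ under the former law. This is at most twice its mean. So $\mathrm{Var}_{\mathbb Q}\log\mathcal D_U=O_p(N)$.

Fix $r'\in(x/s,r)$. Let $\mathcal T$ be the set of tuples that satisfy the inequality of the lemma and have $\mathcal D_U\le e^{|U|r'N}$ for every $U$. By the above and Chebyshev's inequality, $\mathbb Q(\mathcal T)\to1$ in probability.

Form $s$ disjoint groups of $p'=\lfloor(p-k)/s\rfloor$ irrelevant covariates. Let $V$ be the average of $\mathcal D\mathbf 1_{\mathcal T}$ over the tuples with one member from each group. Its mean is $\mathbb Q(\mathcal T)$. Disjoint tuples are independent. A fraction at most $(p')^{-|U|}$ of the pairs of tuples agree exactly on $U$. For such a pair, conditioning on the common members bounds the expected product by
\[
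E_{\mathbb P}\big[\mathcal D_U^2\,\mathbf 1\{\mathcal D_U\le e^{|U|r'N}\}\big]\le e^{|U|r'N}.
\]
Therefore $\mathrm{Var}\,V\le\sum_{U\ne\emptyset}(e^{r'N}/p')^{|U|}\to0$. So $V>0$ with probability tending to one, and some tuple lies in $\mathcal T$.

\section{Proof of Lemma \ref{lem:filter}}

\paragraph{Case (G).}
Fix $r'>0$. Since $\imath_{n,A}$ does not depend on $p$, we may take $p=\lceil e^{r'N}\rceil$. On $\{\cI_A<r'\}$ we have $\Psi(r',\cI_A)>0$. Theorem \ref{thm:main}(ii) and Lemma \ref{lem:basic} then give
\[
\max_{l>k,\,R}I_n((S_0\setminus A)\cup\{l\},R)\ge1
\]
asymptotically on that event. By (\ref{eq:ratio}), this maximum is at most $O_p(p)\,e^{-\imath_{n,A}}$. Hence $\imath_{n,A}\le r'N+O_p(1)$ on $\{\cI_A<r'\}$, and $r'$ is arbitrary.

\paragraph{Case (D).}
We compare $q_A$ with the density produced by a linear filter of high gain, of the kind studied by Picard (1986). We work in the joint filtration of the covariates and the paths. Put $V=\sum_{l\in A}(\xi_l^0)^2v_l^2$ and
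\[
d\Upsilon=\frac1n\sum_i\frac{b_{\beta^0}(X_i)}{\sigma^2(X_i)}\,dX_i=J_n\phi\,dt+\sqrt{J_n/n}\;d\oW .
\]
For a non-random positive $\alpha\in C^1[0,T]$, define
\[
d\hat\phi=\sqrt n\,\alpha\{d\Upsilon-J_n(\phi-\phi_A+\hat\phi)\,dt\},\qquad \hat\phi(0)=\phi_A(0).
\]
The initial value is non-random, so $\hat\phi$ uses only the paths and the covariates outside $A$. The error $e=\phi_A-\hat\phi$ satisfies
\[
de=d\phi_A-\sqrt n\,\alpha J_ne\,dt-\alpha\sqrt{J_n}\,d\oW,\qquad e(0)=0 .
\]
Let $\tilde q$ be (\ref{eq:lik}) with $\psi=\phi-\phi_A+\hat\phi$ and $\beta=\beta^0$. It is a stochastic exponential under the law with null drift, so $E[\tilde q/q_A]\le1$. Therefore
\begin{equation}\label{eq:filt}
\imath_{n,A}\le\sqrt n\int e\sqrt{J_n}\,d\oW+\frac n2\int J_ne^2dt+O_p(1).
\end{equation}

It\^o's formula for the non-negative process $e^2/\alpha$ gives
\[
2\sqrt n\int J_ne^2dt\le\int\Big(\frac V\alpha+\alpha J_n\Big)dt+C\int(|e|+e^2)\,dt+\mathsf M_T,
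\]
where $\mathsf M$ is a local martingale with $\langle\mathsf M\rangle_T\le O_p(1)\int e^2dt$. Use $2|e|\le n^{1/4}e^2+n^{-1/4}$, inequality (\ref{eq:expineq}) with $\eta=n^{1/4}$ and $x=\log n$, and $\inf J_n\to\inf J>0$. The last two terms are then at most $O_p(n^{1/4})\int J_ne^2dt+o_p(1)$. It follows that
\[
\frac n2\int J_ne^2dt\le\frac{\sqrt n}4\int\Big(\frac V\alpha+\alpha J\Big)dt+o_p(\sqrt n).
\]
The stochastic integral in (\ref{eq:filt}) is consequently $O_p(n^{1/4})$. The infimum of $\frac14\int(V/\alpha+\alpha J)\,dt$ over a countable dense family of gains is $\frac12\int\sqrt{VJ}\,dt=\cI_A$. Finite subfamilies approximate this infimum in probability, which proves the lemma.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Bodineau, T. and Giacomin, G. (2004). On the localization transition of random copolymers near selective interfaces. \emph{J. Statist. Phys.} 117, 801--818.
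\item Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43, 1986--2018.
\item Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. \emph{Biometrika} 95, 759--771.
\item Delattre, M., Genon-Catalot, V. and Samson, A. (2013). Maximum likelihood estimation for stochastic differential equations with random effects. \emph{Scand. J. Statist.} 40, 322--343.
\item Dembo, A. and Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. \emph{IEEE Trans. Inform. Theory} 48, 1590--1615.
\item Dereich, S. and Lifshits, M. A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. \emph{Ann. Probab.} 33, 1397--1421.
\item Duncan, T. E. (1970). On the calculation of mutual information. \emph{SIAM J. Appl. Math.} 19, 215--220.
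\item El Gamal, A. and van der Meulen, E. C. (1981). A proof of Marton's coding theorem for the discrete memoryless broadcast channel. \emph{IEEE Trans. Inform. Theory} 27, 120--122.
\item Jin, Y., Kim, Y.-H. and Rao, B. D. (2010). Support recovery of sparse signals. arXiv:1003.0888.
\item Maitra, T. and Bhattacharya, S. (2015a). Asymptotic theory of Bayes factor in stochastic differential equations: Part I. arXiv preprint, March 2015.
\item Maitra, T. and Bhattacharya, S. (2015b). Asymptotic theory of Bayes factor in stochastic differential equations: Part II. arXiv:1504.00002.
\item Mei, Z. and Shi, Z. (2022). On LASSO for high dimensional predictive regression. arXiv:2212.07052.
\item Monthus, C. (2000). On the localization of random heteropolymers at the interface between two selective solvents. \emph{Eur. Phys. J. B} 13, 111--130.
\item Nazarov, A. I. and Nikitin, Ya. Yu. (2005). Logarithmic $L_2$-small ball asymptotics for some fractional Gaussian processes. \emph{Theory Probab. Appl.} 49, 645--658.
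\item Phillips, P. C. B. (1998). New tools for understanding spurious regressions. \emph{Econometrica} 66, 1299--1325.
\item Picard, J. (1986). Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. \emph{SIAM J. Appl. Math.} 46, 1098--1125.
\item Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. \emph{IEEE Trans. Inform. Theory} 63, 593--620.
\item Scott, J. G. and Berger, J. O. (2010). Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. \emph{Ann. Statist.} 38, 2587--2619.
\item Verd\'u, S. and Han, T. S. (1994). A general formula for channel capacity. \emph{IEEE Trans. Inform. Theory} 40, 1147--1157.
\item Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. \emph{Trans. Amer. Math. Soc.} 109, 278--295.
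\end{list}

\end{document}
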